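# THE PRICE OF ARBITRARILY DEPENDENT AUDITS IN SUBGROUP-SAFE POLICY UPDATING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A candidate policy that differs from the incumbent with probability $p$ can be certified from $n$ audit records per population at a margin of about $\sigma=\sqrt{p/n}$. A recent analysis proves this while allowing the audits of different subgroups to be arbitrarily dependent. We show that this allowance can have a polynomial cost.

We consider zero tolerance for harm, a fixed confidence level, a fixed number $H\ge2$ of subgroups, and $M$ candidates with disjoint disagreement regions, with $np\gtrsim\log M$. One candidate in $r$, for an even $r\ge300$, benefits every population by $\gamma$. We determine up to constants the smallest $\gamma$ at which a safe rule can reliably deploy a mixture of candidates. Under arbitrary dependence this threshold is $\sigma\sqrt{\log r}$, and the lower bound holds on audits that happen to be independent. If the rule may assume independence, the threshold is $\sigma\log r/\sqrt{\log M}$. If, in addition, $r$ is at most a small multiple of $\sqrt M$ and the library is balanced (no candidate is very harmful, and truncated effects average to at least zero), it falls to $\sigma\sqrt r\,M^{-1/4}$. Balance does not help under arbitrary dependence. Robustness to dependence can therefore multiply the required audit size by order $\sqrt M$, with only two subgroups.

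## 1 INTRODUCTION

High-confidence policy improvement replaces an incumbent policy only when logged data show that the change is safe (Thomas et al., 2015; Metevier et al., 2019). Anonymous (2026), which we call the source paper, requires safety in each of several protected subgroups. Its method, DiSPU, bounds the gain of every candidate in every population and then chooses a mixture by linear programming. The bounds have width of order $\sqrt{p\log(MH/\alpha)/n}$ at failure level $\alpha$. A lower bound shows that a safe rule must often keep the incumbent when a subgroup's margin is of order $\sqrt{p/n}$.

That lower bound concerns a single candidate. Candidates that act on different people have nearly independent estimation errors, so a mixture might be certifiable when none of its members is. The mixture must then be learned from the subgroup audits jointly. The source paper assumes nothing about their joint law. This costs nothing in its union bound, but it could matter for better rules. We ask:

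> *How far below $\sqrt{p/n}$ can a library of local candidates be certified, and does the answer depend on what is assumed about dependence between the audits?*

The table gives the optimal margin up to constants, in the setting of the abstract. Corollary 2 is the formal statement.

| Library | Arbitrary dependence | Independent rounds |
|---|---|---|
| One candidate in $r$ is good | $\sigma\sqrt{\log r}$ | $\sigma\log r/\sqrt{\log M}$ |
| Also balanced, $r\le c\sqrt M$ | $\sigma\sqrt{\log r}$ | $\sigma\sqrt r\,M^{-1/4}$ |

The guarantee proved for DiSPU requires a margin of order $\sigma\sqrt{\log M}$ in all four cells. For fixed $r$ and $M\asymp1/p$, the last cell is $p^{3/4}/\sqrt n$, so the exponent of the disagreement probability changes.

We make three **contributions**. (i) We prove that no rule that is safe in the source paper's sampling model can beat $\sigma\sqrt{\log r}$, even on balanced libraries with independent audits. This is our main result. (ii) We give a rule that is safe in finite samples under independent rounds and can certify margins far below $\sigma$. It allows overlapping disagreement regions and depends only logarithmically on $H$. (iii) We prove the remaining bounds needed to make every cell tight.

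## 2 RELATED WORK

**Certified policy improvement.** Thomas et al. (2015) and Metevier et al. (2019) select a policy and then test it on held-out data. Spiess et al. (2021) select a subgroup to maximize the chance of passing such a test. The source paper is the closest work. Our results are consistent with its single-candidate lower bound, and they identify when that barrier extends to large libraries.

**Many weak signals.** The two rates in the right-hand column have antecedents without subgroup constraints. The scale $M^{-1/4}$ and the second-moment method of Theorem 3(ii) are classical in signal detection (Ingster & Suslina, 2003). Kim & Ramdas (2024) reach this scale by learning a direction and then testing it. Kong et al. (2020) use cross-products of independent samples to estimate an optimal policy's value with sublinear data. The rate $\log r/\sqrt{\log M}$ has the order of the discovery boundary for sparse Gaussian signals (Cai & Sun, 2017). These works do not produce one mixture certified for many populations.

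**Validity under arbitrary dependence.** The cost of unknown dependence is well studied for merging p-values (Vovk & Wang, 2020). With two p-values it is at most a factor two in the level. With two audits we find a polynomial cost in sample size. Our coupling builds on the fact that two signals can each be informative about a state while being independent of each other (Gutmann et al., 1991; He et al., 2021). We need a quantitative variant for strongly informative signals, which we prove as Lemma 2.

## 3 PROBLEM SETUP

**Populations and scores.** The populations are $P_s$ for $s\in\{0,\dots,H\}$, where $s=0$ is the overall population. The incumbent $d_0$ and candidates $d_1,\dots,d_M$ are fixed. Candidate $j$ has disagreement region $R_j=\{x:d_j(x)\ne d_0(x)\}$ and gain $D_{sj}$ over the incumbent in population $s$.

Audit $s$ consists of $n$ i.i.d. records $O_{s1},\dots,O_{sn}$ from $P_s$, with known logging propensities. The paired doubly robust score of the source paper turns $O_{si}$ into a vector $Z_{si}\in\mathbb R^M$. Its $j$th coordinate has mean $D_{sj}$ and vanishes outside $R_j$.

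**Assumption 1** (Local candidates). *Every score lies in $[-1,1]$, and $P_s(R_j)\le p$ for all $s,j$. Each covariate value lies in at most $\omega$ regions, where $\max\{1,Mp\}\le\omega\le M$.*

The score bound is a choice of units for bounded outcomes. By *disjoint regions* we mean $\omega=1$, which includes $Mp\le1$. Throughout,
$$\alpha\le\tfrac18,\qquad \sigma=\sqrt{p/n},\qquad \ell=\log\frac{8(H+2)}{\alpha}.$$

**Assumption 2** (Audit size). $np\ge16(\log M+\ell)$.

**Sampling models.** Under *arbitrary dependence*, the audits may have any joint law with the stated marginals. This is the source paper's model. Under *independent rounds*, the $n$ tuples $(O_{0i},\dots,O_{Hi})$ are independent across $i$, while records within a tuple may be dependent. Mutually independent audits are a special case.

**Deployment.** A possibly randomized rule maps the audits to weights $\hat\theta\in\mathbb R_+^M$ with $\sum_j\hat\theta_j\le1$. The incumbent receives the remaining weight. Write $D_s(\theta)=\sum_j\theta_jD_{sj}$. The rule *updates* if $\hat\theta\ne0$.

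**Definition 1** (Safety). *A rule is safe in a sampling model if $\Pr\{D_s(\hat\theta)\ge0\text{ for all }s\}\ge1-\alpha$ for every instance and every joint law in that model.*

This is the zero-tolerance case, which is also the setting of the source paper's lower bound. Regret is $W^*-D_0(\hat\theta)$, where $W^*$ is the largest overall gain of a mixture that harms no subgroup.

**Definition 2** (Rich and balanced instances). *An instance is $(k,\gamma)$-rich if some set $J$ of $k$ candidates has $D_{sj}\ge\gamma$ for all $s$ and all $j\in J$. We write $r=M/k$. With $T=\max\{\gamma,\sigma\}$, the instance is also balanced if, for every $s$,*
$$\min_jD_{sj}\ge-T\qquad\text{and}\qquad\sum_j\min\{D_{sj},T\}\ge0 .$$

The set $J$ is unknown to the rule. In a typical balanced instance, each subgroup has equally many effects $+\gamma$ and $-\gamma$. The uniform mixture then lies exactly on every subgroup's safety boundary.

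## 4 CERTIFYING A LEARNED MIXTURE

Let $u$ be the uniform distribution on the candidates. Given a temperature $t\ge1$ and a radius $\rho\ge M^{-1/2}$, let $\mathcal C$ be the set of probability vectors with $\|\theta\|_2\le\rho$. Set
$$\lambda=\frac t{\sqrt{np}},\qquad \eta=\frac1\rho\sqrt{\frac{\ell}{\omega np}},\qquad \varepsilon=\rho\sqrt{\omega\ell}.$$

The rule keeps an evidence score for each population. It moves the mixture toward candidates that help the populations with the least evidence. Restricting the mixture to $\mathcal C$ keeps its variance small.

**Algorithm 1.** Start from $\theta^1=u$ and $E_{s0}=1$ for all $s$. For $i=1,\dots,n$:

1. Form population weights $q_{si}\propto1/E_{s,i-1}$ that sum to one, and put $y_i=\sum_sq_{si}Z_{si}$.
2. For every $s$, put $x_{si}=\langle\theta^i,Z_{si}\rangle$ and $E_{si}=E_{s,i-1}(1+\eta x_{si})$.
3. Let $\tilde\theta$ be the probability vector with $\tilde\theta_j\propto\theta^i_j(1+\lambda y_{ij})$. Set $\theta^{i+1}=\arg\min_{v\in\mathcal C}\mathrm{KL}(v\|\tilde\theta)$.

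Deploy $\bar\theta=\frac1n\sum_{i\le n}\theta^i$ if $\min_sE_{sn}\ge e^\ell$. Otherwise keep the incumbent.

The components are known: multiplicative-weights game dynamics (Freund & Schapire, 1999), product updates (Cesa-Bianchi et al., 2007), and off-policy testing by betting (Karampatziakis et al., 2021). The improvement comes from the analysis. We compare the iterates with a mixture that has been reweighted by the noise itself, and show that this noise averages out across regions. The averaging step follows the second-moment martingale method for directed polymers (Bolthausen, 1989).

## 5 THEORETICAL ANALYSIS

We first give the upper bounds, then the lower bounds, and finally the resulting thresholds. Assumptions 1 and 2 hold throughout. Appendix A contains all proofs.

### 5.1 Finite-Sample Upper Bounds

**Theorem 1** (Safety and an oracle inequality). *Let $np\ge4t^2$. Algorithm 1 is safe under independent rounds.*

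*Suppose further that $t\varepsilon\le1/6$. Let $\theta$ be a probability vector whose nonzero entries are within a factor two of each other, with $8e^{2t^2}\|\theta\|_2\le\rho$. Let $1\le K\le1/\sigma$. For all $s$ and all $j$ in the support of $\theta$, let $D'_{sj}\le D_{sj}$ satisfy $|D'_{sj}|\le K\sigma$. If*
$$g:=\min_s\sum_j\theta_jD'_{sj}-\frac{\sigma\,\mathrm{KL}(\theta\|u)}t-60K^2t\varepsilon\sigma\ \ge0,$$
*then with probability at least $3/4$ the algorithm updates and $\min_sD_s(\bar\theta)\ge g$.*

The usual exponential-weights bound has a variance term of order $t\sigma$. Here that term carries the factor $\varepsilon$, which is small for diffuse mixtures.

The theorem also covers subgroups filtered from one common audit stream. Use the subgroup indicator times $Z_{0i}$ as the score of subgroup $s$. This multiplies row $s$ of $D$ by the subgroup's mass and leaves the meaning of safety unchanged.

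**Corollary 1** (Margins under independent rounds). *Let $m=M/\omega$ and $r\ge2$. In each case below, Algorithm 1 with suitable $t,\rho$ is safe under independent rounds. With probability at least $3/4$, it updates and achieves the stated gain in every population.*

*(i) Suppose $m$ exceeds an absolute constant, $r\le\sqrt m$ and $\ell\le m^{1/8}$. On $(k,\gamma)$-rich instances with $\gamma=8\sigma\log r/\sqrt{\log m}$, the gain is at least $\gamma/4$.*

*(ii) On balanced $(k,\gamma)$-rich instances with $201\,\sigma\sqrt r\,(\ell/m)^{1/4}\le\gamma\le\sigma$, the gain is at least $\gamma^2/(8r\sigma)$.*

Under arbitrary dependence, a union bound over sets of candidates remains available.

**Proposition 1** (Margin under arbitrary dependence). *For disjoint regions, there is a rule that is safe under arbitrary dependence and updates with probability at least $3/4$ on every $(k,\gamma)$-rich instance with $\gamma\ge6\sigma\sqrt{\log(er)+\ell/k}$.*

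### 5.2 Minimax Lower Bounds

The lower bounds use one library with $M$ disjoint regions of probability $p$. They apply to every rule that deploys a mixture of its candidates.

**Theorem 2** (The price of arbitrary dependence). *Let $H\ge2$, let $M$ be even, and let $r\ge300$. Suppose*
$$0<\gamma\le\frac{\sigma\sqrt{\log r}}{27}.$$
*For every rule that is safe under arbitrary dependence, there is a balanced $(k,\gamma)$-rich instance with mutually independent audits on which*
$$\Pr(\hat\theta\neq0)\le\frac43\Big(\alpha+\frac1n\Big)\le\frac14 .$$
*On this instance $W^*=p/2$, and the expected regret is at least $3p/8$.*

The proof compares two situations. In the first, some candidates help both subgroups. In the second, every candidate helps one subgroup exactly as much as it harms the other. Each audit taken alone has the same law in both, so only the association between the audits can separate them. We construct dependent sampling noise in the second situation that reproduces this association.

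Every candidate in the hard instance has overall gain $p/2$, and Algorithm 1 puts full weight on the candidates when it updates. Hence, whenever $\gamma$ also lies in the range of Corollary 1(ii), Algorithm 1 has **zero regret** with probability at least $3/4$ on the same data.

**Theorem 3** (Limits under independent rounds). *Let $H\ge1$ and let $r\ge2$ be an integer. Consider any rule that is safe under independent rounds.*

*(i) If $0<\gamma\le\sigma\log r/\big(200\sqrt{\log(16M)}\big)$, the rule updates with probability at most $1/2$ on some $(k,\gamma)$-rich instance.*

*(ii) If $r$ is even and $0<\gamma\le\sigma\min\big\{1,\sqrt r\,\big(\log(1/\alpha)/(12M)\big)^{1/4}\big\}$, the rule updates with probability at most $\alpha^{1/4}<3/5$ on some balanced $(k,\gamma)$-rich instance.*

### 5.3 Optimal Certification Thresholds

Fix a sampling model and one of the two classes in Definition 2. Its *threshold* is the infimum of the $\gamma$ such that, for every library with disjoint regions, some safe rule updates with probability at least $3/4$ throughout the class and the model.

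**Corollary 2** (Matching rates). *Fix $H\ge2$ and $\alpha\le1/8$. Let $M$ be sufficiently large and let $r\ge300$ be an even integer. Up to constants depending only on $H$ and $\alpha$, the threshold is:*

- *$\sigma\sqrt{\log r}$ under arbitrary dependence, with or without balance;*
- *$\sigma\log r/\sqrt{\log M}$ under independent rounds, for rich instances;*
- *$\sigma\sqrt r\,M^{-1/4}$ under independent rounds, for balanced rich instances with $r\le c(H,\alpha)\sqrt M$.*

Take balanced libraries with fixed $r$, and $\gamma$ small enough that Assumption 2 is not the binding requirement. The necessary and sufficient audit size is then of order $p/\gamma^2$ under arbitrary dependence, and of order $p/(\gamma^2\sqrt M)$ under independent rounds.

## 6 CONCLUSION

When a small constant fraction of a disjoint library is good, the source paper's margin can be improved within its own sampling model only by removing the factor $\sqrt{\log M}$. Independent rounds allow a further factor $\sqrt{\log M}$ in general, and $M^{1/4}$ for balanced libraries.

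These are results about rates. The constants are large, and we make no claim about practical performance. The lower bounds concern zero tolerance and mixture weights that do not depend on covariates. In the balanced case, the guaranteed gain is smaller than $\gamma$. The coupling in Theorem 2 is adversarial, and the thresholds under limited but unknown dependence remain open.

## A DETAILED PROOFS

We use two published inequalities.

*Freedman (1975).* Suppose a martingale starts at zero, has increments bounded in absolute value by $R$, and has conditional variances summing to at most $V$. Its final value is below $-\sqrt{2Vx}-2Rx/3$ with probability at most $e^{-x}$. For independent sums this is Bernstein's inequality.

*Csiszár (1975).* If $\theta'$ minimizes $\mathrm{KL}(\cdot\|\tilde\theta)$ over a closed convex set $\mathcal C$, then $\mathrm{KL}(v\|\theta')\le\mathrm{KL}(v\|\tilde\theta)$ for all $v\in\mathcal C$.

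### A.1 Proof of Theorem 1

Cauchy–Schwarz gives $\langle v,Z_{si}\rangle^2\le\omega\sum_jv_j^2\mathbf 1\{X_{si}\in R_j\}$, where $X_{si}$ is the record's covariate. Hence
$$|\langle v,Z_{si}\rangle|\le\sqrt\omega\|v\|_2,\qquad \mathbb E\langle v,Z_{si}\rangle^2\le\omega p\|v\|_2^2,\qquad \mathbb EZ_{sij}^2\le p.\tag{1}$$
The weights $q_{si}$ and $\theta^i$ depend only on earlier rounds. By convexity, (1) also holds for $y_i$ conditionally on those rounds. Note that $\lambda\le1/2$, that $|\eta x_{si}|\le\sqrt{\ell/(np)}\le1/2$, and that
$$n\lambda=t/\sigma,\qquad n\eta=\ell/(\varepsilon\sigma).$$

**Step 1: safety.** The conditional mean of $1+\eta x_{si}$ is $1+\eta D_s(\theta^i)\le e^{\eta D_s(\theta^i)}$. Therefore $E_{sn}e^{-n\eta D_s(\bar\theta)}$ has mean at most one. By Markov's inequality, except with probability $(H+1)e^{-\ell}\le\alpha/8$,
$$n\eta D_s(\bar\theta)\ge\log E_{sn}-\ell\quad\text{for all }s.\tag{2}$$
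On this event any update is safe.

**Step 2: a pathwise inequality.** Put $U=\sum_i\langle\theta^i,y_i\rangle$ and $W_j=\prod_i(1+\lambda y_{ij})$. For $v\in\mathcal C$, Csiszár's inequality gives
$$\mathrm{KL}(v\|\theta^{i+1})\le\mathrm{KL}(v\|\theta^i)-\sum_jv_j\log(1+\lambda y_{ij})+\log(1+\lambda\langle\theta^i,y_i\rangle).$$
Summing over $i$ yields
$$\lambda U\ge\sum_jv_j\log W_j-\mathrm{KL}(v\|u)\quad\text{for all }v\in\mathcal C.\tag{3}$$
This holds on every sample path, so $v$ may depend on the data.

**Step 3: the noise averages out.** Let $\mu_{ij}=\sum_sq_{si}D_{sj}$, the conditional mean of $y_{ij}$. Define the mean-one martingales
$$N_{ij}=\prod_{i'\le i}\frac{1+\lambda y_{i'j}}{1+\lambda\mu_{i'j}}.$$
Since $1+\lambda\mu_{ij}\ge1/2$, we have $\mathbb EN_{nj}^2\le(1+4\lambda^2p)^n\le e^{4t^2}$. Apply Doob's inequality to the submartingale $\sum_j\theta_j^2N_{ij}^2$. Except with probability $4e^{4t^2}\|\theta\|_2^2/\rho^2\le1/16$,
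$$\sum_j\theta_j^2N_{ij}^2\le\rho^2/4\quad\text{for all }i\le n.\tag{4}$$

Fix $c\in[-1,1]^M$. Stop the martingale $\sum_j\theta_jc_j(N_{ij}-1)$ when the inequality in (4) first fails. Up to that time its increments are $\lambda\langle w,y_i-\mu_i\rangle$, where $w_j=\theta_jc_jN_{i-1,j}/(1+\lambda\mu_{ij})$ and $\|w\|_2\le\rho$. By (1), Freedman's inequality applies with $R=2\lambda\rho\sqrt\omega$ and $V=t^2\omega\rho^2$. These satisfy $\sqrt{2V\ell}+2R\ell/3\le3t\varepsilon$. Thus on (4), except with probability $e^{-\ell}$,
$$\sum_j\theta_jc_j(N_{nj}-1)\ge-3t\varepsilon.\tag{5}$$

On the support of $\theta$, define
$$a_{sj}=\frac t\sigma D'_{sj}-\log(M\theta_j),\qquad A_s=\sum_j\theta_ja_{sj}=\frac t\sigma\sum_j\theta_jD'_{sj}-\mathrm{KL}(\theta\|u).$$
Then $|a_{sj}-A_s|\le2Kt+\log2\le3Kt$. Apply (5) to $c\equiv1$ and to the $H+1$ vectors $c_j=(a_{sj}-A_s)/(3Kt)$. The added failure probability is at most $\alpha/8$.

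The first application gives $\bar N:=\sum_j\theta_jN_{nj}\ge1-3t\varepsilon\ge1/2$, so $\log\bar N\ge-6t\varepsilon$. By (4), the vector $v_j=\theta_jN_{nj}/\bar N$ lies in $\mathcal C$. The other applications give
$$\sum_jv_ja_{sj}\ge A_s-18Kt^2\varepsilon\quad\text{for all }s.\tag{6}$$

**Step 4: the mixture's gain.** Let $\bar q_s=\frac1n\sum_iq_{si}$. We have $D'\le D$, $\lambda K\sigma\le1/2$, and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. Hence, on the support of $\theta$,
$$\log\frac{W_j}{N_{nj}}=\sum_i\log(1+\lambda\mu_{ij})\ge\frac t\sigma\sum_s\bar q_sD'_{sj}-\frac{K^2t^2}n .$$
Also $1/n\le p\le\omega/M\le\sqrt{\omega/M}\le\varepsilon$. Substitute $v$ into (3) and use (6):
$$\lambda U\ge\log\bar N+\sum_jv_j\Big(\log\frac{W_j}{N_{nj}}-\log(M\theta_j)\Big)\ge\min_sA_s-25K^2t^2\varepsilon .$$
Dividing by $n\lambda$ gives
$$U/n\ge g+35\varepsilon\sigma.\tag{7}$$

**Step 5: evidence in every population.** Let $\Phi_i=\sum_s1/E_{si}$. Since $1/(1+x)\le1-x+2x^2$ for $|x|\le1/2$,
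$$\frac{\Phi_i}{\Phi_{i-1}}=\sum_s\frac{q_{si}}{1+\eta x_{si}}\le\exp\Big(-\eta\langle\theta^i,y_i\rangle+2\eta^2\sum_sq_{si}x_{si}^2\Big).$$
By (1), $\eta^2\sum_{i,s}q_{si}x_{si}^2$ has mean at most $\ell$. It is therefore at most $16\ell$ except with probability $1/16$. Using $\log\Phi_0\le\ell$ and (7),
$$\min_s\log E_{sn}\ge-\log\Phi_n\ge\eta U-33\ell\ge n\eta g+2\ell .$$
So the algorithm updates, and (2) gives $D_s(\bar\theta)\ge g$ for all $s$. The total failure probability is at most $1/8+\alpha/4<1/4$. ∎

### A.2 Proof of Corollary 1

Let $u_J$ be uniform on the good set $J$.

(i) Take $t=\frac14\sqrt{\log m}$ and $\rho=8m^{1/8}/\sqrt k$. Apply Theorem 1 with $\theta=u_J$, $D'\equiv\gamma$ and $K=4\sqrt{\log m}$. Assumption 2 gives $np\ge4t^2$ and $K\le1/\sigma$, while $r\le\sqrt m$ gives $\gamma\le K\sigma$. The entropy term is $\sigma\log r/t=\gamma/2$.

Since $k/\omega\ge\sqrt m$, we have $\varepsilon\le8m^{-1/16}$. For large $m$ it follows that $t\ge1$, $t\varepsilon\le1/6$, and
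$$60K^2t\varepsilon\le1920(\log m)^{3/2}m^{-1/16}\le\frac{2\log2}{\sqrt{\log m}}\le\frac\gamma{4\sigma}.$$
Hence $g\ge\gamma/4$.

(ii) Take $t=K=1$, $\rho=84/\sqrt M$ and $D'_{sj}=\min\{D_{sj},\sigma\}$. Put $z=\gamma/\sigma$, $\kappa=z/(2r)$ and $\theta=(1-\kappa)u+\kappa u_J$. The entries of $\theta$ are within a factor $5/3$ of each other, and
$$\mathrm{KL}(\theta\|u)\le M\|\theta\|_2^2-1=\kappa^2(r-1)\le\frac{z^2}{4r}.$$
In particular, $8e^2\|\theta\|_2\le8e^2\sqrt{2/M}\le\rho$.

Balance gives $\sum_j\theta_jD'_{sj}\ge\kappa\gamma=\sigma z^2/(2r)$. The lower bound on $\gamma$ gives $60\varepsilon=5040\sqrt{\ell/m}\le z^2/(8r)$, which also implies $\varepsilon\le1/6$. Hence $g\ge\sigma z^2/(8r)$. ∎

### A.3 Proof of Proposition 1

Put $v=\log(er)+\ell/k$, so that $v\le np$. For any set $I$ of $k$ candidates, the score $\langle u_I,Z_{si}\rangle$ is bounded by $1/k$ and has second moment at most $p/k$. By Bernstein's inequality, its sample mean is within
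$$\sigma\sqrt{2v}+\frac{4v}{3n}\le3\sigma\sqrt v$$
of $D_s(u_I)$, except with probability $2e^{-kv}$. There are at most $(H+1)(er)^k$ pairs $(s,I)$. All these bounds therefore hold with probability at least $1-\alpha/4$, whatever the dependence.

Deploy any $u_I$ whose sample means are all at least $3\sigma\sqrt v$, and keep the incumbent if there is none. On the event above this choice is safe, and $u_J$ qualifies. ∎

### A.4 The Hard Instances

In every population, $X\in\{0,\dots,M\}$ takes each value $j\ge1$ with probability $p$. The incumbent always chooses action $0$. Candidate $j$ chooses action $1$ exactly when $X=j$.

Given $X=j$ in population $s$, draw a sign $B\in\{-1,1\}$ with mean $\tau_{sj}$. The potential outcomes are $Y(1)=B/2$ and $Y(0)=-B/2$, and the logged action is an independent fair coin. A record thus amounts to $(X,B)$ and this coin. With outcome regression zero, the paired score of candidate $j$ is $B\mathbf 1\{X=j\}$. Hence $D_{sj}=p\tau_{sj}$.

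Unless specified otherwise, $\tau_{s0}=0$, $\tau_{sj}=1/2$ for $j\ge1$, and the audits are independent. Write $z=\gamma/\sigma$ and $h=\gamma/p$, so that $nph^2=z^2$. In each lower bound, Assumption 2 gives $h\le1/4$.

**Lemma 1.** *Suppose $\tau_{1j}=0$ for all $j\ge1$, or $\tau_{1j}+\tau_{2j}=0$ for all $j\ge1$. Then a safe rule updates with probability at most $\alpha$, under any joint law in its sampling model.*

*Proof.* Independently replace each sign in the subgroup audits by $-1$ with probability $\delta$. This preserves the sampling model and changes $\tau_{sj}$ to $(1-\delta)\tau_{sj}-\delta$. Every update now harms a subgroup, so the rule updates with probability at most $\alpha$. The law of the data has moved by at most $nH\delta$ in total variation. Let $\delta\to0$. ∎

**Subgroups as conditional laws.** The lower bounds persist, with arbitrarily small loss, if one requires $P_s=P_0(\cdot\mid G_s=1)$. Add a group label, give each subgroup mass $\delta$, and give the remaining mass the law specified above for $s=0$. The subgroup gains are unchanged. The overall audit moves by at most $nH\delta$ in total variation, and $D_{0j}\to p/2$ as $\delta\to0$. Our proofs use safety only for the subgroups, and the overall audit is always independent of the others. They therefore carry over for small $\delta$. The hard instances then describe dedicated audits of rare subgroups.

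### A.5 Proof of Theorem 2

**Lemma 2** (Coupling). *Let $Q_+,Q_-$ be everywhere-positive laws on a countable set that are exchanged by an involution. Put $Q=(Q_++Q_-)/2$ and $\Lambda=\sum_xQ_+(x)^2/Q_-(x)$. If $0<\beta\le1/(1+8\Lambda^2)$, there are couplings $\Gamma_+$ of $(Q_+,Q_-)$ and $\Gamma_-$ of $(Q_-,Q_+)$ such that*
$$\frac{\Gamma_++\Gamma_-}2=(1-\beta)\,\frac{Q_+\otimes Q_-+Q_-\otimes Q_+}2+\beta\,Q\otimes Q.\tag{8}$$

*Proof.* All expectations are under $Q$. Write $Q_\pm=(1\pm f)Q$. Then $|f|<1$, and $f$ is odd under the involution. Expanding the cube gives
$$\mathbb E\frac1{1-f^2}=\sum_x\frac{(Q_++Q_-)^3}{8Q_+Q_-}=\frac{3+\Lambda}4\le\Lambda .$$
Let $w=1-|f|$, so that $w\ge(1-f^2)/2$. Jensen's and Markov's inequalities give
$$\mathbb Ew\ge\frac1{2\Lambda},\qquad Q\{y:|f(y)|\ge|f(x)|\}\le2\Lambda w(x).\tag{9}$$

Let $\pi(x,y)$ equal $1$, $\frac12$ or $0$ according as $|f(x)|$ is greater than, equal to or less than $|f(y)|$. Define
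$$g_1(x,y)=f(x)\pi(x,y)-f(y)\pi(y,x),$$
$$b(x)=f(x)\,\mathbb E_y\pi(y,x),\qquad g_2(x,y)=\frac{b(x)w(y)-w(x)b(y)}{\mathbb Ew}.$$
Since $\pi(x,y)+\pi(y,x)=1$, we have $|g_1|\le1$. By (9), $|b|\le2\Lambda w$, and so $|g_2(x,y)|\le8\Lambda^2w(x)w(y)$.

The functions $b$ and $y\mapsto f(y)\pi(y,x)$ are odd, so they have mean zero. Hence $\mathbb E_yg_1=f(x)-b(x)$ and $\mathbb E_yg_2=b(x)$. The antisymmetric function $g=g_1+g_2$ therefore satisfies
$$\mathbb E_yg(x,y)=f(x),\qquad\mathbb E_xg(x,y)=-f(y).\tag{10}$$

Define $\Gamma_\pm$ by the following densities with respect to $Q\otimes Q$:
$$(1-\beta)(1\pm f(x))(1\mp f(y))+\beta\,(1\pm g(x,y)).$$
Each is at least $(1-\beta-8\beta\Lambda^2)w(x)w(y)\ge0$. By (10), the marginal densities are $1\pm f(x)$ and $1\mp f(y)$. Averaging the two densities cancels $g$ and gives (8). ∎

*Proof of Theorem 2.* **The instances.** Group the regions into $M/2$ pairs. For $s\in\{1,2\}$ and pair $a$, a sign $\xi_{sa}$ sets
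$$\tau_{s,2a-1}=\xi_{sa}h,\qquad\tau_{s,2a}=-\xi_{sa}h.$$
Every such instance satisfies the balance conditions. Each pair with $\xi_{1a}=\xi_{2a}$ contains a candidate that gains at least $\gamma$ in all populations.

**Counts.** Consider a sample of $\mathrm{Poisson}(4n)$ records from subgroup $s$. The counts of the values of $(X,B)$ are independent Poisson variables. Let $Q_\xi$ be the law of the four counts in a pair with sign $\xi$. Their means are $2np(1\pm h)$, and swapping the two regions exchanges $Q_+$ and $Q_-$.

The likelihood ratio of $\mathrm{Poisson}(\nu)$ to $\mathrm{Poisson}(\nu')$ has second moment $e^{(\nu-\nu')^2/\nu'}$. Therefore
$$\Lambda=\exp\frac{32z^2}{1-h^2}\le e^{44z^2},\qquad \Lambda^2\le r^{88/729}\le r^{1/8}\le\frac r{144},$$
where the last step uses $r\ge300$. Since $1+8\Lambda^2\le9\Lambda^2$, Lemma 2 applies with $\beta=16/r$.

To turn counts into an audit, add independent Poisson counts for $X=0$, list all records in uniformly random order, and keep the first $n$. If there are fewer than $n$, append fresh records from $P_s$. Provided the pairs' counts are independent with laws $Q_{\xi_{sa}}$, the result is exactly an i.i.d. sample of size $n$ from $P_s$. Only the appending step needs the signs as input. By Chebyshev's inequality it occurs with probability at most $4/(9n)$.

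**Two experiments.** In both experiments the pairs are generated independently, and $\xi_{1a}$ is uniform.

- *Experiment A.* With probability $1-\beta$, set $\xi_{2a}=-\xi_{1a}$. Otherwise draw $\xi_{2a}$ independently and uniformly. Given the signs, the two subgroups' counts are independent.
- *Experiment B.* Always set $\xi_{2a}=-\xi_{1a}$. Draw the two subgroups' counts jointly from $\Gamma_{\xi_{1a}}$.

By (8), the counts have the same joint law in A and B. The laws of the audits therefore differ by at most $8/(9n)$ in total variation.

Given the signs, B is admissible under arbitrary dependence and has $\tau_{1j}+\tau_{2j}=0$ for all $j$. By Lemma 1, the rule updates in B with probability at most $\alpha$. Hence it updates in A with probability at most $\alpha+1/n$.

In A, the number of pairs with equal signs is binomial with mean $M\beta/4=4k$. By Chebyshev's inequality, it is below $k$ with probability at most $4k/(3k+1)^2\le1/4$. So the instance is $(k,\gamma)$-rich with probability at least $3/4$. Some rich instance must then have update probability at most $\frac43(\alpha+1/n)$, which is at most $1/4$ because $n\ge16$.

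The audits of this instance are independent, and $W^*=p/2$. Regret is always nonnegative here and equals $p/2$ when the rule keeps the incumbent. ∎

### A.6 Proof of Theorem 3

Split the candidates into $k$ blocks of size $r$.

(i) Independently in each block, choose one special candidate uniformly. Set $\tau_{1j}=h$ for special candidates and $\tau_{1j}=-9h$ for the others. Every such instance is rich. Put $v=\log(16M)$. Since $\log r\le v\le np$, we have $h\le1/200$.

Using the records $(X_i,B_i)$ of audit $1$, define
$$\log L_j=\sum_i\mathbf 1\{X_i=j\}\log\frac{1+hB_i}{1-9hB_i}.$$
The posterior probability that $j$ is special is $L_j$ divided by the sum of the $L_{j'}$ in its block.

Fix the instance. Each logarithm in the sum has absolute value at most $11h$. Given $X_i=j$, its mean is a Kullback–Leibler divergence up to sign. That divergence is at most the corresponding $\chi^2$ divergence, which is at most $100h^2/(1-81h^2)\le121h^2$. By Bernstein's inequality, except with probability $2Me^{-v}=1/8$, every $j$ satisfies
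$$|\log L_j|\le121z^2+11z\sqrt{2v}+\tfrac{44}3hv\le121z^2+31z\sqrt v\le\tfrac14\log r .$$
On this event, each posterior probability is at most $1/(1+(r-1)/\sqrt r)\le0.6$.

Suppose the rule updates on this event. Let $F$ be the fraction of its candidate weight that lies on special candidates. Safety in subgroup $1$ requires $F\ge0.9$. The posterior mean of $F$ is at most $0.6$, so by Markov's inequality the update is unsafe with posterior probability at least $1/3$. The prior-averaged update probability is therefore at most $3\alpha+1/8\le1/2$.

(ii) Split each block into $r/2$ pairs. Independently in each block, choose one pair and a sign $\xi$ uniformly. Give the chosen pair the subgroup-$1$ means $(\xi h,-\xi h)$, and set the other $\tau_{1j}$ to zero. Every such instance is rich and balanced.

Let $L$ be the likelihood ratio of this mixture to the instance with $\tau_1\equiv0$. For independent draws $\tau,\tau'$ of the vector $\tau_1$,
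$$\mathbb E_0L^2=\mathbb E(1+p\langle\tau,\tau'\rangle)^n\le\mathbb Ee^{np\langle\tau,\tau'\rangle}=\Big(1+\frac2r\big(\cosh(2z^2)-1\big)\Big)^k .$$
For $z\le1$ we have $\cosh(2z^2)-1\le3z^4$. Hence $\mathbb E_0L^2\le e^{6Mz^4/r^2}\le\alpha^{-1/2}$. By Lemma 1 and Cauchy–Schwarz, the averaged update probability is at most $\sqrt{\alpha\,\mathbb E_0L^2}\le\alpha^{1/4}$. ∎

### A.7 Proof of Corollary 2

Under arbitrary dependence, Proposition 1 gives the upper bound for all rich instances. Theorem 2 gives the lower bound already for balanced ones.

Under independent rounds, Theorem 3 gives both lower bounds. For rich instances with $r\le\sqrt M$, the upper bound is Corollary 1(i). For $r>\sqrt M$ it is Proposition 1, since then $\sqrt{\log r}\le\sqrt2\log r/\sqrt{\log M}$. For balanced instances, Corollary 1(ii) applies whenever $r\le201^{-2}\sqrt{M/\ell}$. ∎
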